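\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\LL}{\mathbb L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{On the exercise boundaries of swing put options\\ with a minimum number of exercises}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the finite maturity swing put problem in which the holder has $n$ rights, must use at least $m$ of them, and must wait a fixed time between exercises. The model is that of Black and Scholes with a positive interest rate and no dividends. The exercise boundaries were known for $m=n$ and for $m\le1$. For all $2\le m\le n$ we prove that, at each time before the last admissible date for the first exercise, the continuation set is a bounded interval containing the strike. Its end points are locally Lipschitz away from finitely many deadlines. When $m<n$ they jump at the intermediate deadlines and are not monotonic. We obtain an early exercise premium formula for the price, and we show that the two boundaries are the only piecewise continuous solution, separated by the strike, of a system of Volterra equations. The geometry is found by a reflection about the strike, which takes the place of monotonicity in time.
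\end{abstract}

\noindent\textbf{MSC2010 Classification:} 60G40, 60J60, 35R35, 91G20.

\noindent\textbf{Key words:} optimal multiple stopping, swing options, minimum exercise constraint, free-boundary problems, put-call symmetry.

\section{Introduction}

This paper determines the optimal stopping boundaries of a swing put option in which some rights are compulsory and the others are optional. The contract has strike $K>0$, maturity $T$, refracting period $\delta>0$ and $n$ rights, at least $m$ of which must be used. Its price is
\begin{equation}\label{eq:V}
V^{n,m}(t,x):=\sup\,\EE_{t,x}\Big[\sum_{i=1}^n e^{-r(\tau_i-t)}(K-X_{\tau_i})^+\one_{\{\tau_i\le T\}}\Big],
\end{equation}
where $X$ is a geometric Brownian motion with drift $r>0$. The supremum runs over stopping times with values in $[t,\infty]$ such that
\begin{equation}\label{eq:adm}
\tau_{i+1}\ge\tau_i+\delta\quad(1\le i<n),\qquad \tau_m\le T .
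\end{equation}
For $m=0$ the last condition is dropped.

In an energy contract, $m$ and $n$ are the smallest and the largest number of deliveries agreed by the parties. The lower limit matters because of the refracting period. A holder who postpones the compulsory deliveries is eventually forced to make them on fixed dates. She may therefore prefer to exercise for a zero payoff now, and so retain some freedom later.

The two extreme cases are understood. De Angelis and Kitapbayev \cite{DK} solved the case $m=n$. They found that for $n\ge2$ the continuation set lies between two continuous monotonic curves, which uniquely solve a pair of integral equations, and they gave a formula for the price. In \cite[Sec.~2.2]{DK} they name the contract with a general minimum number of exercises as the problem towards which their work is a step. The case without obligation was introduced by Carmona and Touzi \cite{CT}, and its finite maturity free boundary was recently analysed by Ano \cite{A1}. There is then a single boundary, which is locally Lipschitz between deadlines, and the price has a premium representation. That analysis covers $m\le1$, because one obligation can always be met at $T$. We know of no result on the shape of the stopping set for $2\le m<n$.

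Here we treat all pairs $(n,m)$. Let $T_k:=T-(k-1)\delta$ be the last date from which $k$ exercises can still be made. For $2\le m\le n$ we prove the following.
\begin{itemize}
\item For every $t<T_m$ the continuation set is an interval $(b(t),c(t))$ with $0<b(t)<K<c(t)<\infty$ and $b(t)c(t)\ge K^2$. It shrinks, in the wide sense, when $n$ or $m$ increases (Theorem \ref{thm:geom} and Proposition \ref{prop:finite}).
\item The functions $b$ and $c$ are locally Lipschitz off the deadlines $T_m,\dots,T_n$. Both tend to $K$ at $T_m$, and both jump at each of $T_{m+1},\dots,T_n$ (Theorem \ref{thm:reg}).
\item The price is the sum of $m$ European puts, a running premium and $n-m$ premia collected at the deadlines. The pair $(b,c)$ is the only solution of the associated integral equations among pairs that are separated by $K$ and continuous between deadlines (Theorem \ref{thm:eep}).
\end{itemize}
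For $m=n$ this recovers the characterisation in \cite{DK}, and adds to it the Lipschitz property and the inequality $bc\ge K^2$. The proofs include $m=1$, which is needed in the recursion; we do not claim that case as new.

The difficulty is that the methods for the two extreme cases both break down in between. In \cite{DK} the stopping set grows with time, so a path started above a stopping point cannot reach the strike without being stopped. This is how the interval structure is obtained there, and Theorem \ref{thm:reg} shows that such growth fails for every $m<n$. In \cite{A1} exercise takes place only below the strike, and a slope bound yields the threshold. With obligations, exercise occurs on both sides of the strike, and the cost of waiting has no evident monotonicity in either variable.

Our substitute is the reflection $x\mapsto K^2/x$. We show that the premium collected at a price below the strike dominates, in suitable units, the premium collected at the mirror price, and that this property passes from one contract to the next. It implies monotonicity of the time value on each side of the strike. Above the strike we need a second idea: we compare the holder with another one who has just exercised, over a single refracting period. The same comparison gives the gradient estimate behind the Lipschitz continuity of $c$.

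Section \ref{sec:form} reviews the literature, fixes notation and collects standard facts. Section \ref{sec:sol} contains the solution: the geometry in Section \ref{sec:geom}, the regularity of the boundaries in Section \ref{sec:reg}, and the integral equations in Section \ref{sec:eep}. Two routine proofs are deferred to an appendix.

\section{Setting and background}\label{sec:form}

\subsection{Related work on swing options and free boundaries}

Swing contracts with lower limits on the number of exercises were priced numerically in \cite{Ib,JRT}. The reduction of continuous time multiple stopping to single stopping is in \cite{CT}, and Bender \cite{Be} allowed for the jumps of the value that occur at the dates $T_k$. Ano \cite{A2} studies optional rights for one-dimensional diffusions under a single crossing assumption. Regragui, Vanmaele and Benth \cite{RVB} give a viscosity characterisation and a numerical method for volume dependent waiting times.

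Several of our tools are borrowed. The reflection is the put-call symmetry of the Black and Scholes model \cite{CL}, and we use it in the manner of the moving plane method \cite{GNN}. The proof of Lemma \ref{lem:cones} includes a variation diminishing argument \cite{Ka}. Marginal values of rights are a familiar device \cite{MH}; in \cite{A1} they are combined with Bermudan approximation, as they are here. Quadratic barriers, and the comparison of a solution with its translates, come from the theory of obstacle problems \cite{Ca}; a probabilistic route to Lipschitz boundaries is in \cite{DS}. Our proof that $c$ is finite uses the comparison of Gaussian tails from \cite{DK}. The uniqueness proof follows Peskir \cite{Pe}, whose method was applied to two boundaries in \cite{DP,DK}.

\subsection{The model}

Under $\PP_{t,x}$ the price solves $dX_v=rX_v\,dv+\sigma X_v\,dB_v$ with $X_t=x>0$, where $r,\sigma>0$ and $B$ is a Brownian motion with its augmented filtration. The generator is $\LL=rx\partial_x+\frac12\sigma^2x^2\partial_{xx}$. Only the time to maturity matters, so we allow $t$ to be negative. We put
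\[
g(x):=(K-x)^+,\qquad P_s\varphi(x):=e^{-rs}\EE_{0,x}\varphi(X_s).
\]
For a function $\Phi$ of $(t,x)$ we abbreviate $\Phi(t,\cdot)$ to $\Phi(t)$ and write
\[
[\Phi]_{t,u}:=\Phi(t)-P_{u-t}\Phi(u),\qquad t\le u .
\]
Then $[\Phi]_{t,u}=[\Phi]_{t,v}+P_{v-t}[\Phi]_{v,u}$ for $t\le v\le u$. We call $\Phi$ \emph{superharmonic} if $[\Phi]_{t,u}\ge0$ for all $t\le u$.

The contracts $(n,0)$ and $(n,1)$ have the same value, so we assume $1\le m\le n$. The function $V^{n,m}$ is defined for $t\le T_m$. We set $V^{n,1}(t)=0$ for $t>T$, and $V^{0,1}=0$. After one exercise the holder owns the \emph{residual contract} $(n-1,(m-1)\vee1)$. When $(n,m)$ is fixed we omit it from the notation and mark the objects of the residual contract with a superscript $-$. For $t\le T_m$ let
\begin{equation}\label{eq:G}
R(t):=P_\delta V^-(t+\delta),\qquad G:=g+R,\qquad U:=V-G .
\end{equation}
We call $U$ the \emph{time value}. The continuation and stopping sets are $\cC:=\{U>0\}$ and $\cD:=\{U=0\}$, with sections $\cC_t$ and $\cD_t$. For $t>T$ we put $\cD_t:=\emptyset$.

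The \emph{deadlines} $T_m,\dots,T_n$ divide the time axis into the \emph{strips}
\[
I_k:=(T_{k+1},T_k]\quad(m\le k<n),\qquad I_n:=(-\infty,T_n].
\]
If $n\ge2$, then $I_k+\delta$ is either a strip of the residual contract or lies after $T$. At most $k$ exercises fit after $T_{k+1}$. Hence, for $m\le k\le n$,
\begin{equation}\label{eq:fit}
V^{n,m}(t)=V^{k,m}(t),\qquad G^{n,m}(t)=G^{k,m}(t),\qquad T_{k+1}<t\le T_m .
\end{equation}

\subsection{Facts on single stopping and the American put}

Let $\cG$ be the class of bounded functions $\Phi$ on $(-\infty,S]\times(0,\infty)$ with the following property. The time axis splits into finitely many right-closed intervals, $\Phi$ extends continuously to the closure of each corresponding slab, and $\Phi(d)\ge\Phi(d+)$ at each dividing time $d$. The \emph{envelope} of $\Phi\in\cG$ is
\[
Z(t,x):=\sup_{t\le\tau\le S}\EE_{t,x}\,e^{-r(\tau-t)}\Phi(\tau,X_\tau).
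\]
We use three standard facts.
\begin{itemize}
\item[(S1)] $Z$ belongs to $\cG$, with the same dividing times, and $Z(d)=\Phi(d)\vee Z(d+)$. It is the smallest superharmonic majorant of $\Phi$ in $\cG$. Superharmonic functions in $\cG$ satisfy the optional sampling inequality.
\item[(S2)] The first entry time in $\{Z=\Phi\}$ is optimal, and $e^{-rv}Z(v,X_v)$ is a martingale up to that time. On $\{Z>\Phi\}$, off the dividing times, $Z$ is smooth and $Z_t+\LL Z=rZ$.
\item[(S3)] For a partition $\pi$ of $[t,u]$ that contains the dividing times in $[t,u]$, define
\[
Z^\pi(u):=Z(u),\qquad Z^\pi(t_i):=\Phi(t_i)\vee P_{t_{i+1}-t_i}Z^\pi(t_{i+1}).
\]
Then $Z^\pi(t)\to Z(t)$ pointwise as the mesh tends to zero.
\end{itemize}
For continuous $\Phi$, see \cite[Chs.~I and III]{PS} for (S1) and (S2). In general one applies that case on each interval, starting from the last, with the continuous gain $\Phi(t)\vee P_{d-t}Z(d)$. For (S3), round a stopping time up to the next point of $\pi$. This does not move it out of its interval, so the rewards converge boundedly.

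The function $V^{1,1}$ is the American put price. Put $\gamma:=2r/\sigma^2$ and $b_\infty:=\gamma K/(1+\gamma)$. By \cite[Sec.~25]{PS}, for $t<T$ its stopping set is $(0,b^{1,1}(t)]$ with $b_\infty\le b^{1,1}(t)<K$, and
\begin{equation}\label{eq:put}
[V^{1,1}]_{t,u}=rK\int_t^uP_{v-t}\one_{(0,b^{1,1}(v)]}\,dv>0,\qquad t<u\le T .
\end{equation}

Finally, let
\[
w(x):=\frac{K}{1+\gamma}\min\Big\{\frac xK,\Big(\frac Kx\Big)^{\gamma}\Big\},\qquad \rho:=rK\one_{(0,K)} .
\]
The process $e^{-rv}w(X_v)$ is the minimum of two martingales. It is therefore a supermartingale, and it is a martingale until $X$ hits $K$. The kinks of $g$ and $w$ cancel, so $g+w$ is $C^1$, and $(\LL-r)(g+w)=-\rho$ off $K$. By It\^o's formula, the function $\Lambda:=G+w$ satisfies
\begin{equation}\label{eq:Lambda}
[\Lambda]_{t,u}=\int_0^{u-t}P_s\rho\,ds+P_\delta[V^-]_{t+\delta,u+\delta},\qquad t\le u\le T_m .
\end{equation}

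\section{Solution of the problem}\label{sec:sol}

We begin with the usual reduction to single stopping (cf.\ \cite{CT,Be,DK}), whose proof is in the appendix.

\begin{lemma}\label{lem:red}
The function $G$ belongs to $\cG$ with $S=T_m$, and its dividing times are the deadlines before $T_m$. The value $V$ is the envelope of $G$. It is optimal to exercise at the first entry time in $\cD$, to wait for a time $\delta$, and then to apply the same rule to the residual contract.
\end{lemma}

\subsection{Shape of the continuation set}\label{sec:geom}

\subsubsection{Comparison of contracts}

\begin{prop}\label{prop:comp}
Consider two contracts, indexed by $1$ and $2$, with $n_1\le n_2$ and $m_1\le m_2$. On $(-\infty,T_{m_2}]$ the difference $V_2-V_1$ is the envelope of $G_2-V_1$. In particular it is superharmonic. Moreover $U_2\le U_1$ there.
\end{prop}

\begin{proof}
We use induction on $n_2$. The residual contracts are ordered in the same way, so $V_2^--V_1^-$ is superharmonic up to time $T_{m_2}+\delta$. This is clear if $n_1=1$, when $V_1^-=0$. If $m_2=1$, the difference is nonnegative at $T$, so its extension by zero is still superharmonic. It follows that $G_2-G_1$ is superharmonic.

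Put $O:=G_2-V_1=(G_2-G_1)-U_1$. At a dividing time (S1) gives $U_1(d)\le U_1(d+)$, so $O\in\cG$. Let $Z$ be the envelope of $O$. Since $G_2-G_1$ is a superharmonic majorant of $O$,
\[
O\le Z\le G_2-G_1 .
\]
Hence $Z=O$ on $\cD_1$, and the optimal time $\tau$ for $Z$ is no later than the entry time in $\cD_1$. By (S2) for both $Z$ and $V_1$,
\[
(Z+V_1)(t,x)=\EE_{t,x}\,e^{-r(\tau-t)}G_2(\tau,X_\tau)\le V_2(t,x).
\]
Conversely, $Z+V_1$ is a superharmonic majorant of $G_2$. Thus $Z=V_2-V_1$, and $Z\le G_2-G_1$ reads $U_2\le U_1$.
\end{proof}

\subsubsection{Reflection about the strike}

Put $\nu:=r/\sigma-\sigma/2$, $a:=\nu+\sigma>0$ and $\lambda:=r+\nu^2/2$. For a bounded Borel function $\varphi$ on $(0,\infty)$ define
\[
\widetilde\varphi(y):=e^{\nu y}\varphi(Ke^{\sigma y}),\qquad y\in\mathbb R .
\]
If $p_s$ is the $N(0,s)$ density, then
\begin{equation}\label{eq:sym}
\widetilde{P_s\varphi}=e^{-\lambda s}\,p_s*\widetilde\varphi,\qquad \widetilde w(y)=\frac K{1+\gamma}\,e^{-a|y|}.
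\end{equation}
We introduce three classes of such functions:
\begin{align*}
\cR&:=\{\varphi:\ \widetilde\varphi(-z)\ge\widetilde\varphi(z)\text{ for all }z>0\},\\
\cM&:=\{\varphi\in\cR:\ \varphi\ge0\text{ and }\varphi(x)/x\text{ is nonincreasing on }(0,K)\},\\
\cS&:=\{\varphi\in\cR:\ \widetilde\varphi^{\,+}\text{ is nonincreasing on }[0,\infty)\}.
\end{align*}
All three are closed under maxima and bounded pointwise limits. The classes $\cR$ and $\cM$ are convex cones and are closed under minima. The functions $g$, $\rho$ and $w$ lie in $\cM$. Since $\widetilde w$ is even and $w(x)/x$ is constant on $(0,K)$, we have $-w\in\cR$ and
\begin{equation}\label{eq:trunc}
\varphi\in\cM\quad\Longrightarrow\quad \varphi\wedge w\in\cM\ \text{ and }\ (\varphi-w)^+\in\cM .
\end{equation}
Note also that every $\varphi\in\cR$ with $\varphi\le g$ lies in $\cS$.

\begin{lemma}\label{lem:cones}
For $s>0$ the operator $P_s$ maps each of $\cR$, $\cM$ and $\cS$ into itself.
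\end{lemma}

\begin{proof}
\emph{Step 1.} For $\varphi\in\cR$ and $y>0$,
\[
p_s*\widetilde\varphi(-y)-p_s*\widetilde\varphi(y)=\int_0^\infty\big(p_s(z-y)-p_s(z+y)\big)\big(\widetilde\varphi(-z)-\widetilde\varphi(z)\big)\,dz\ge0 .
\]

\emph{Step 2.} Let $\varphi\in\cM$. As $\varphi(x)/x$ is proportional to $e^{-ay}\widetilde\varphi(y)$, we must show that for $y<0$
\begin{equation}\label{eq:ker}
s\,(\partial_y-a)(p_s*\widetilde\varphi)(y)=\int_{\mathbb R}(z-y_1)\,p_s(z-y)\,\widetilde\varphi(z)\,dz\le0,\qquad y_1:=y+as .
\end{equation}
Suppose $y_1\le0$. We pair each $z>y_1$, $z\neq0$, with $z':=2y_1-z$. Then $z'\le-|z|$, so
\[
e^{-az}\widetilde\varphi(z)\le e^{a|z|}\widetilde\varphi(-|z|)\le e^{-az'}\widetilde\varphi(z').
\]
Since $p_s(z-y)$ is a constant multiple of $e^{-az}p_s(z-y_1)$, each pair makes a nonpositive contribution to \eqref{eq:ker}.

Suppose $y_1>0$. We pair each $z>y_1$ with $-z$. We have $z-y_1\le|-z-y_1|$, $p_s(z-y)\le p_s(-z-y)$ and $0\le\widetilde\varphi(z)\le\widetilde\varphi(-z)$, so again each pair contributes a nonpositive amount. On the remaining interval $[-y_1,y_1]$ the integrand is nonpositive.

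\emph{Step 3.} Let $\varphi\in\cS$ and $0\le y_1<y_2$. Put $\kappa:=(p_s*\widetilde\varphi(y_1))^+$ and $\psi:=\widetilde\varphi-\kappa$. We know that $p_s*\psi(y_1)\le0$, and we must show that $p_s*\psi(y_2)\le0$.

There is $z_0\in[0,\infty]$ such that $\psi>0$ on $[0,z_0)$ and $\psi\le0$ on $(z_0,\infty)$. If $z_0=\infty$, then $\psi>0$ on $\mathbb R$, which is impossible. Now
\[
\sqrt{2\pi s}\,e^{y^2/2s}\,p_s*\psi(y)=\int_0^\infty e^{-z^2/2s}\Big(2\cosh(yz/s)\,\psi(z)+e^{-yz/s}\big(\psi(-z)-\psi(z)\big)\Big)dz .
\]
Divide by $\cosh(yz_0/s)$. The ratio $\cosh(yz/s)/\cosh(yz_0/s)$ is nonincreasing in $y\ge0$ if $z\le z_0$, and nondecreasing if $z\ge z_0$. Also $\psi(-z)\ge\psi(z)$. So both terms of the integrand become nonincreasing in $y$, and the claim follows.
\end{proof}

\subsubsection{The time value on either side of the strike}

\begin{prop}\label{prop:left}
For $t\le u\le T_m$,
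\[
w-U(t)\in\cM,\qquad [V]_{t,u}\in\cM,\qquad [V]_{t,u}\le[\Lambda]_{t,u}.
\]
If $m=1$, then $[V]_{t,u}\in\cM$ for all real $t\le u$. If $t$ and $u$ are in the same strip, then $[\Lambda]_{t,u}\le nrK(u-t)$.
\end{prop}

\begin{proof}
We use induction on $n$. By \eqref{eq:Lambda}, Lemma \ref{lem:cones} and the statement for $V^-$, we have $[\Lambda]_{t,u}\in\cM$. The last bound follows in the same way.

Take $u$ such that $w-U(u)\in\cM$; for example $u=T_m$, where $U=0$. Let $V^\pi$ be as in (S3), and put $N^\pi:=\Lambda-V^\pi$, so that $N^\pi(u)=w-U(u)$. With
\[
\Xi_i:=[\Lambda]_{t_i,t_{i+1}}+P_{t_{i+1}-t_i}N^\pi(t_{i+1}),
\]
the recursion for $V^\pi$ becomes
\[
N^\pi(t_i)=\Xi_i\wedge w,\qquad [V^\pi]_{t_i,t_{i+1}}=(\Xi_i-w)^+ .
\]
By \eqref{eq:trunc}, Lemma \ref{lem:cones} and backward induction on $i$, both functions lie in $\cM$. The second is at most $[\Lambda]_{t_i,t_{i+1}}$, because $N^\pi\le w$ and $P_sw\le w$. We add up the increments and let the mesh tend to zero. This gives the three assertions for our choice of $u$. The first of them, obtained with $u=T_m$, shows that every $u\le T_m$ may be chosen.

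If $m=1$ and $t\le T<u$, then $[V]_{t,u}=[V]_{t,T}+P_{T-t}g\in\cM$.
\end{proof}

The next result compares the holder at time $v$ with one who exercised at an earlier time $t$ and is still waiting. For $t\le T_m$ and $t\le v\le t^*:=(t+\delta)\wedge T_m$, put
\begin{equation}\label{eq:F}
F^t(v):=V(v)-P_{t+\delta-v}V^-(t+\delta),\qquad O^t(v):=G(v)-P_{t+\delta-v}V^-(t+\delta).
\end{equation}
Thus $F^t=U+O^t$ and $F^t(t)=U(t)+g$.

\begin{prop}\label{prop:right}
For $t\le v\le t^*$ we have $O^t(v)\le g$ and $F^t(v)\in\cS$. In particular $\widetilde{U(t)}$ is nonincreasing on $[0,\infty)$.
\end{prop}

\begin{proof}
\emph{Step 1.} Put $\Delta:=V-V^-$. We show by induction on $n$ that
\begin{equation}\label{eq:Delta}
G(v)-V^-(v)\in\cR\quad\text{and}\quad\Delta(v)\in\cS,\qquad v\le T_m .
\end{equation}
If $n=1$, then $G-V^-=g$. If $n\ge2$, then
\[
G(v)-V^-(v)=P_\delta\Delta^-(v+\delta)-U^-(v),
\]
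where $\Delta^-$ vanishes after $T$. The first term is in $\cR$ by the induction hypothesis. Also $-U^-(v)\in\cR$, by Proposition \ref{prop:left} and because $-w\in\cR$. This proves the first part of \eqref{eq:Delta}.

Next, $G(v)-V^-(v)=g-[V^-]_{v,v+\delta}\le g$, so this function lies in $\cS$. By Proposition \ref{prop:comp} (or Lemma \ref{lem:red} if $n=1$), $\Delta$ is the envelope of $G-V^-$. The recursion in (S3) uses only maxima and the operators $P_s$, which preserve $\cS$. Hence $\Delta(v)\in\cS$.

\emph{Step 2.} We write $O^t$ in two ways:
\begin{equation}\label{eq:O}
O^t(v)=\big(G(v)-V^-(v)\big)+[V^-]_{v,t+\delta}=g-P_{t+\delta-v}[V^-]_{t+\delta,v+\delta}.
\end{equation}
The first expression lies in $\cR$, by \eqref{eq:Delta} and Proposition \ref{prop:left}. The second is at most $g$. Hence $O^t(v)\in\cS$.

The terminal value $F^t(t^*)$ equals $\Delta(t+\delta)$ if $t+\delta\le T_m$, and $O^t(T_m)$ otherwise. In both cases it lies in $\cS$. The function subtracted in \eqref{eq:F} has zero increments $[\,\cdot\,]$. Subtracting it from the recursion (S3) for $V$ on $[v,t^*]$, we obtain the same recursion with gain $O^t$ and terminal value $F^t(t^*)$. As in Step 1, $F^t(v)\in\cS$. Finally, $F^t(t)=U(t)$ on $[K,\infty)$.
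\end{proof}

\begin{theorem}\label{thm:geom}
Let $1\le m\le n$ and $t<T_m$. Then $\cC_t=(b(t),c(t))$, where
\[
b_\infty\le b(t)<K<c(t)\le\infty,\qquad b(t)\,c(t)\ge K^2 .
\]
If $m=1$, then $c(t)=\infty$. Moreover $b^{n,m}(t)$ is nondecreasing, and $c^{n,m}(t)$ is nonincreasing, in each of $n$ and $m$.
\end{theorem}

\begin{proof}
\emph{Step 1.} By Proposition \ref{prop:left}, $U(t,x)/x$ is nondecreasing on $(0,K]$. By Proposition \ref{prop:right}, $x^{\nu/\sigma}U(t,x)$ is nonincreasing on $[K,\infty)$. Hence $\cC_t$ is either empty or an open interval containing $K$.

Since $-U(t)\in\cR$, a zero of $U(t)$ at $x>K$ forces a zero at $K^2/x$. This gives $bc\ge K^2$. The monotonicity in $n$ and $m$ is in Proposition \ref{prop:comp}, and comparison with the contract $(1,1)$ gives $b\ge b_\infty$. It remains to show that $\cC_t\ne\emptyset$ and to treat $m=1$.

\emph{Step 2.} Let $t$ be interior to a strip. For small $s>0$, Proposition \ref{prop:left} and \eqref{eq:Lambda} give
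\[
U(t,K)\ge P_sg(K)-[R]_{t,t+s}(K)\ge P_sg(K)-nrKs .
\]
The right-hand side is positive for small $s$, because $P_sg(K)$ is of order $\sqrt s$.

\emph{Step 3.} Let $t=T_k$ with $m<k\le n$. By \eqref{eq:fit} we may assume $n=k$. Put
\[
\Pi:=V(T_k)-\sum_{i=0}^{k-1}P_{i\delta}g,\qquad \Pi^-:=V^-(T_{k-1})-\sum_{i=0}^{k-2}P_{i\delta}g ,
\]
so that $U(T_k)=\Pi-P_\delta\Pi^-$. From time $T_k$ the holder may follow an optimal strategy for the residual contract with maturity $T-\delta$, and then exercise once more at $T$. Hence $\Pi\ge\Pi^-$. If $U(T_k)$ vanished identically, we would get $\sup\Pi\le e^{-r\delta}\sup\Pi$, that is, $\Pi\le0$.

However, the holder may also use one right as an American put expiring at $T_{k-1}$, and then exercise at $T_{k-2},\dots,T_1$. This makes $k-1\ge m$ exercises. Since $g(K)=0$, it shows that $\Pi(K)\ge[V^{1,1}]_{T-\delta,T}(K)$, which is positive by \eqref{eq:put}. So $\cC_{T_k}\neq\emptyset$.

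\emph{Step 4.} Let $m=1$ and $x\ge K$. If $n=1$ or $t+\delta>T$, then $U(t,x)=V(t,x)>0$. Otherwise $V\ge V^-$, and Proposition \ref{prop:comp} and \eqref{eq:put} give
\[
U(t,x)\ge[V^-]_{t,t+\delta}(x)\ge[V^{1,1}]_{t,t+\delta}(x)>0 .\qedhere
\]
\end{proof}

We set $b(T_m):=K$ and, if $m\ge2$, $c(T_m):=K$. Since $U$ is continuous on each strip, $b$ is upper semicontinuous and $c$ is lower semicontinuous there.

\subsection{Regularity of the boundaries}\label{sec:reg}

For $t\le T_m$ we define recursively
\begin{equation}\label{eq:h}
f(t):=P_\delta\mu^-(t+\delta),\qquad h:=\rho+f,\qquad \mu:=h\one_{\cD},
\end{equation}
with $\mu^-=0$ if $n=1$, and $\mu^-(v)=0$ for $v>T$. Then $0\le h\le nrK$. The function $h$ will turn out to be the cost of waiting per unit of time. We proceed by induction on $n$. Up to Proposition \ref{prop:dec} we work under the following hypothesis, which is void for $n=1$.

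\begin{ass}\label{ass}
Every contract with fewer than $n$ rights has these two properties.
\begin{itemize}
\item[(i)] The boundary $b$, and the boundary $c$ if the contract has at least two obligations, are finite and locally Lipschitz in the interior of each strip.
\item[(ii)] If $t\le u$ are in the same strip, then
\begin{equation}\label{eq:dec}
[V]_{t,u}=\int_t^uP_{v-t}\mu(v)\,dv .
\end{equation}
\end{itemize}
\end{ass}

\subsubsection{The cost of waiting and finiteness of the upper boundary}

By \eqref{eq:Lambda} and (ii), $[\Lambda]_{t,u}=\int_t^uP_{v-t}h(v)\,dv$ within a strip. Since $G=\Lambda-w$, the process
\begin{equation}\label{eq:Gmart}
e^{-rv}G(v,X_v)+\int_t^ve^{-rs}h(s,X_s)\,ds
\end{equation}
is a martingale within the strip until $X$ hits $K$. Let $\zeta$ be a stopping time with values in the strip of $t$ and no later than that hitting time. Then (S1) gives
\begin{equation}\label{eq:U}
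U(t,x)\ge\EE_{t,x}\Big[e^{-r(\zeta-t)}U(\zeta,X_\zeta)-\int_t^\zeta e^{-r(v-t)}h(v,X_v)\,dv\Big].
\end{equation}
By (S2), equality holds if $\zeta$ is also no later than the entry time in $\cD$.

\begin{lemma}\label{lem:h}
Let $J$ be a compact interval in the interior of a strip.
\begin{itemize}
\item[(a)] The functions $U$ and $h$ are Lipschitz in $t\in J$, uniformly in $x$.
\item[(b)] The function $xf_x$ is bounded, and $f(t)\in\cM$ for $t\in J$.
\item[(c)] If $m\ge2$, then $f(t)\ge rKP_\delta\one_{(0,b_\infty)}$ for all $t\le T_m$.
\end{itemize}
\end{lemma}

\begin{proof}
The claim about $U$ is proved in the appendix. For $h$, we may suppose by induction that it holds for $h^-$. Then, for $t,t'\in J$, the difference $\mu^-(t+\delta)-\mu^-(t'+\delta)$ is $O(|t-t'|)$ outside the symmetric difference of $\cD^-_{t+\delta}$ and $\cD^-_{t'+\delta}$. By Assumption \ref{ass}(i), this set has length $O(|t-t'|)$ in the variable $\log x$. The density of $\log X_\delta$ is bounded, so (a) follows.

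Differentiating that density shows that $xf_x$ is bounded. By (a), $f(t)$ is the limit of $\eps^{-1}P_\delta[V^-]_{t+\delta,t+\delta+\eps}$ as $\eps\downarrow0$. These functions lie in $\cM$ by Proposition \ref{prop:left}. Part (c) holds because $\mu^-\ge rK$ on $(0,b_\infty)$.
\end{proof}

We shall use the following barrier three times. Put $\theta:=(1+2r+2\sigma^2)^{-1}$.

\begin{lemma}\label{lem:bar}
Let $0<\eta\le1$ and $\kappa>0$. Let $Z$ be continuous on $Q:=[t,u]\times[xe^{-\eta},xe^\eta]$, and let $\zeta_Q$ be the first time at which $|\log(X_v/x)|=\eta$ or $v=u$. Suppose that some stopping time $\zeta\le\zeta_Q$ satisfies $Z(\zeta,X_\zeta)\le0$ on $\{\zeta<\zeta_Q\}$ and
\[
Z(t,x)\le\EE_{t,x}\Big[e^{-r(\zeta-t)}Z(\zeta,X_\zeta)-\kappa\int_t^\zeta e^{-r(v-t)}dv\Big].
\]
Suppose also that $Z\le\theta\kappa\eta^2$ on $Q$, and that either $Z(u)\le0$ or $u-t=\eta^2$. Then $Z(t,x)\le0$.
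\end{lemma}

\begin{proof}
The function $q(v,z):=\theta\kappa\big(v-t+\log^2(z/x)\big)$ satisfies $q_v+\LL q-rq\le\kappa$ on $Q$. By hypothesis $Z\le q$ at $(\zeta,X_\zeta)$. Dynkin's formula gives $Z(t,x)\le q(t,x)=0$.
\end{proof}

Suppose that $Q$ lies in one strip and does not meet $\{x=K\}$. By the equality case of \eqref{eq:U}, the first hypothesis of the lemma then holds for $Z=U$ and $\kappa=\inf_Qh$, where $\zeta$ is the minimum of $\zeta_Q$ and the entry time in $\cD$.

\begin{prop}\label{prop:finite}
If $m\ge2$, then $c$ is bounded on bounded subsets of $(-\infty,T_m]$.
\end{prop}

\begin{proof}
Suppose that $c(u)<\infty$, and let $v\in[u-\delta/2,u]$ be in the same strip as $u$. For $z>c(u)$ we use \eqref{eq:U}, stopping at the first of three times: the entry in $\cD$, the hitting time of $c(u)$, and $u$. Since $U\le w\le K$, we get
\[
U(v,z)\le K\,\PP_{0,z}\Big(\min_{s\le\delta/2}X_s\le c(u)\Big)=\exp\Big(-(1+o(1))\frac{\log^2z}{\sigma^2\delta}\Big),\qquad z\to\infty .
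\]
On the other hand, Lemma \ref{lem:h}(c) gives
\[
h(v,z)\ge\exp\Big(-(1+o(1))\frac{\log^2z}{2\sigma^2\delta}\Big).
\]
Both estimates are uniform in $v$. So Lemma \ref{lem:bar}, with $\eta=1$ and $Z(u)=0$, shows that $U(v,x)=0$ for all such $v$ and all $x$ above a fixed level. We start from $u=T_m$ and iterate. Deadlines are crossed by means of $U(T_k)\le U(T_k+)$.
\end{proof}

\subsubsection{Lipschitz continuity}

We will compare $U$ with its translates. This requires a weight $x^M$ under which $U$ and $h$ are monotonic in opposite directions. At the lower boundary $M=-1$ works. At the upper boundary we need a large $M$, and the next lemma shows that any $M$ is allowed.

\begin{lemma}\label{lem:grad}
Let $m\ge2$, let $t_0$ be interior to a strip, and let $M\in\mathbb R$. Then $x^MU(t,x)$ is nonincreasing in $x$ on a rectangular neighbourhood of $(t_0,c(t_0))$.
\end{lemma}

\begin{proof}
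Fix $A>0$, and let $y_0:=\sigma^{-1}\log(c(t_0)/K)>0$. For $t$ near $t_0$, $y\ge0$ and small $u\ge0$, put
\[
H(u,y):=e^{-\lambda u}\,\widetilde{F^t(t+u)}(y),\qquad\text{so that}\qquad H(0,y)=\widetilde{U(t)}(y).
\]
We will find $\eps_0>0$, independent of $t$ near $t_0$, such that for $0<y\le y_0+1$
\begin{equation}\label{eq:alt}
H(0,y)>0\ \text{ and }\ -H_y(0,y)\le AH(0,y)\quad\Longrightarrow\quad H(0,y)\ge\eps_0 .
\end{equation}
Since $U$ is continuous and vanishes at $(t_0,c(t_0))$, it follows that $e^{Ay}\widetilde{U(t)}(y)$ is nonincreasing in $y$ near that point. As $A$ is arbitrary, this proves the lemma.

By Proposition \ref{prop:right}, $H^+$ is nonincreasing in $y$. Moreover $U\ge F^t$ on $[K,\infty)$, so the set $\{H>0\}$ corresponds to a subset of $\cC$. By (S2) and \eqref{eq:sym}, $H$ is smooth there and $H_u+\frac12H_{yy}=0$. By \eqref{eq:O} and Proposition \ref{prop:left},
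\[
F^t(t+u,K)\ge U(t+u,K)-nrKu .
\]
As $U(t_0,K)>0$, we can fix $\kappa_0>0$ and a small $s\le1/(64A^2)$ such that $H(u,0)\ge\kappa_0$ for all $u\le s$ and all $t$ near $t_0$.

Assume the left-hand side of \eqref{eq:alt}, and write $H_0:=H(0,y)$. Let $W$ be a standard Brownian motion. Let $\zeta$ be the first time at which $u=s$, or $y+W_u=0$, or $H(u,y+W_u)=0$. On $[0,\zeta)$ the process $\xi_u:=-H_y(u,y+W_u)$ is a nonnegative local martingale with $\xi_0\le AH_0$, and
\[
H(u,y+W_u)=H_0-\int_0^u\xi\,dW .
\]
By the maximal inequality, $\xi$ reaches $4AH_0$ with probability at most $\frac14$. Stopped at that time, the stochastic integral has second moment at most $16A^2H_0^2s$. Chebyshev's inequality now gives
\[
\PP\big(H(\zeta,y+W_\zeta)=0\big)\le\tfrac14+16A^2s\le\tfrac12 .
\]
Hence the event $E:=\{H(\zeta,y+W_\zeta)>0,\ |W_s|\le2\sqrt s\}$ has probability at least $\frac14$.

Put $\beta:=(y_0+1+2\sqrt s)/s$. On $E$ the lower path $y+W_u-\beta u$ reaches $0$ by time $s$, and no later than $y+W_u$ does. Until then it stays in $\{H>0\}$, because $H^+$ is nonincreasing. The Cameron--Martin formula therefore gives
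\[
\PP(y+W_\zeta=0)\ge\tfrac14\exp\big(-2\beta\sqrt s-\beta^2s/2\big).
\]
Finally, $H(u\wedge\zeta,y+W_{u\wedge\zeta})$ is a nonnegative supermartingale, so $H_0\ge\kappa_0\,\PP(y+W_\zeta=0)$. This proves \eqref{eq:alt}.
\end{proof}

\begin{prop}\label{prop:lip}
The boundary $b$, and the boundary $c$ if $m\ge2$, are locally Lipschitz in the interior of each strip.
\end{prop}

\begin{proof}
\emph{Step 1.} Fix an interior time $t_0$, and let $x_0$ be $b(t_0)$ or $c(t_0)$. Below we take $\ell\le1$ in the first case and $\ell\ge1$ in the second. We claim that there are $M\in\mathbb R$, $\kappa>0$ and a compact rectangular neighbourhood $\cN$ of $(t_0,x_0)$ such that
\begin{equation}\label{eq:mono}
\ell^MU(v,\ell z)\le U(v,z),\qquad \ell^Mh(v,\ell z)-h(v,z)\ge\kappa|\log\ell|
\end{equation}
whenever $(v,z)$ and $(v,\ell z)$ are in $\cN$. We take $\cN$ inside the interior of the strip and away from $\{x=K\}$.

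For $b$, choose $M=-1$ and $\kappa=rK$, and use Proposition \ref{prop:left} and Lemma \ref{lem:h}(b). For $c$, Lemma \ref{lem:h}(b) and (c) allow us to choose $M\ge0$ with $Mh+zh_z\ge\kappa:=1$ on $\cN$. We then shrink $\cN$ as in Lemma \ref{lem:grad}.

\emph{Step 2.} Choose $\eta\in(0,1]$ and a neighbourhood $\cN_0$ of $(t_0,x_0)$ such that the rectangles
\[
Q:=[t,t+\eta^2]\times[xe^{-\eta},xe^\eta],\qquad (t,x)\in\cN_0,
\]
lie in a fixed compact subset of the interior of $\cN$. Given $L>0$ and a small $\eps\neq0$ of either sign, define $\ell$ by $|\log\ell|=L|\eps|$ and put
\[
Z(v,z):=\ell^MU(v+\eps,\ell z)-U(v,z).
\]
By \eqref{eq:mono} and Lemma \ref{lem:h}(a) there is a constant $C>0$, independent of $L$, such that on $Q$
\[
Z\le C|\eps|,\qquad \ell^Mh(v+\eps,\ell z)-h(v,z)\ge(\kappa L-C)|\eps| ,
\]
provided $|\eps|$ is small enough in terms of $L$. We fix $L$ with $C\le\theta(\kappa L-C)\eta^2$.

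Under $\PP_{t,x}$, the process $(v+\eps,\ell X_v)$ is the state process started from $(t+\eps,\ell x)$. Let $\zeta$ be the minimum of $\zeta_Q$ and the first $v$ at which this process is in $\cD$. We apply \eqref{eq:U} as an equality to the first term of $Z$, and as an inequality to the second. On $\{\zeta<\zeta_Q\}$ we have $Z=-U\le0$ at $(\zeta,X_\zeta)$. So Lemma \ref{lem:bar} applies with $(\kappa L-C)|\eps|$ in place of $\kappa$, and $Z\le0$ on $\cN_0$.

\emph{Step 3.} For small $|\eps|$, Step 2 gives
\[
b(t+\eps)\ge e^{-L|\eps|}b(t),\qquad\text{respectively}\qquad c(t+\eps)\le e^{L|\eps|}c(t),
\]
as long as the boundary point at time $t$ is in $\cN_0$. Taking $t=t_0$ and using semicontinuity, we see that the boundary is continuous at $t_0$. Hence the inequality holds for all $t$ near $t_0$. Since $\eps$ may have either sign, the boundary is Lipschitz near $t_0$.
\end{proof}

\subsubsection{End of the induction and behaviour at the deadlines}

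\begin{prop}\label{prop:dec}
Identity \eqref{eq:dec} holds for the contract $(n,m)$.
\end{prop}

\begin{proof}
By continuity we may take $t<u$ interior to the strip. For small $\eps>0$ put $\mu_\eps(v):=\eps^{-1}[V]_{v,v+\eps}$. Proposition \ref{prop:left} gives $0\le\mu_\eps\le nrK$. As $\eps\downarrow0$,
\[
\int_t^uP_{v-t}\mu_\eps(v)\,dv=\frac1\eps\Big(\int_t^{t+\eps}-\int_u^{u+\eps}\Big)P_{v-t}V(v)\,dv\longrightarrow[V]_{t,u}.
\]
The graphs of $b$ and $c$ are Lebesgue null, so it is enough to show that $\mu_\eps\to\mu$ off these graphs.

Let $(v,x)\in\cC$, and let $\tau$ be the entry time in $\cD$. By (S2) and the strong Markov property,
\[
[V]_{v,v+\eps}(x)=\EE_{v,x}\big[e^{-r(\tau-v)}[V]_{\tau,v+\eps}(X_\tau)\one_{\{\tau<v+\eps\}}\big]\le nrK\eps\,\PP_{v,x}(\tau<v+\eps)=o(\eps).
\]
Now let $(v,x)$ be interior to $\cD$, so that $x\ne K$, and write $V=\Lambda-w+U$. The process leaves a fixed neighbourhood of $x$ within time $\eps$ with probability $o(\eps)$. Hence $w$ and $U$ contribute $o(\eps)$ to $[V]_{v,v+\eps}(x)$. Finally $\eps^{-1}[\Lambda]_{v,v+\eps}(x)\to h(v,x)$, because $h$ is bounded and is continuous at $(v,x)$.
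\end{proof}

Propositions \ref{prop:finite}, \ref{prop:lip} and \ref{prop:dec} give Assumption \ref{ass} with $n+1$ in place of $n$. By induction, everything proved so far holds for all contracts.

\begin{theorem}\label{thm:reg}
Let $1\le m\le n$. The statements below about $c$ refer to $m\ge2$.
\begin{itemize}
\item[(i)] The boundaries $b$ and $c$ are finite, and locally Lipschitz on $(-\infty,T_m)\setminus\{T_{m+1},\dots,T_n\}$.
\item[(ii)] They are left-continuous at $T_m,\dots,T_n$. In particular $b(T_m-)=c(T_m-)=K$.
\item[(iii)] For $m<k\le n$,
\[
b(T_k+)=b^{k-1,m}(T_k)<b(T_k),\qquad c(T_k)<c^{k-1,m}(T_k)=c(T_k+).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) has been proved.

For (ii), take $x<b(T_k)$ or $x>c(T_k)$. Then $U(T_k)$ vanishes on $[xe^{-\eta},xe^\eta]$ for some small $\eta$. On this interval $h$ is bounded away from zero, and $U(v)\to0$ uniformly as $v\uparrow T_k$. Lemma \ref{lem:bar} gives $U(t,x)=0$ for all $t<T_k$ close to $T_k$. Together with semicontinuity, this proves (ii).

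The equalities in (iii) follow from \eqref{eq:fit} and from (i) for the contract $(k-1,m)$, for which $T_k$ is not a deadline. Likewise $U(T_k+)=U^{k-1,m}(T_k)$. By (S1),
\begin{equation}\label{eq:jump}
U(T_k)=\big(U(T_k+)-\Gamma_k\big)^+,\qquad \Gamma_k:=G(T_k)-G(T_k+)=P_\delta\big(V^-(T_{k-1})-V^-(T_{k-1}+)\big).
\end{equation}
We claim that $\Gamma_k>0$ everywhere. The jump of $V^-$ in \eqref{eq:jump} is nonnegative. If $k=2$, it equals $g$. If $k>2$, it equals $\Gamma^-_{k-1}$ on $(0,b_\infty)$, where $U^-$ vanishes, and so it is positive there by induction on $n$. This proves the claim.

Since $\Gamma_k$ is continuous, \eqref{eq:jump} shows that $U(T_k)$ vanishes in a neighbourhood of each finite end point of $\{U(T_k+)>0\}$. This gives the strict inequalities.
\end{proof}

\begin{remark}
For $m=n\ge2$ the boundaries are monotonic by \cite{DK}. For $m<n$ neither of them is. Indeed they tend to $K$ at $T_m$, but jump away from $K$ at $T_{m+1}$. We make no claim about monotonicity between two deadlines.
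\end{remark}

\subsection{The premium formula and the integral equations}\label{sec:eep}

For $m<k\le n$, (S1) and \eqref{eq:fit} show that the jump of the price at $T_k$ is
\[
J_k:=V(T_k)-V(T_k+)=\big(G(T_k)-V^{k-1,m}(T_k)\big)^+ .
\]
Given Borel functions $\hat b\le K\le\hat c$, put $\hat\cD_v:=(0,\hat b(v)]\cup[\hat c(v),\infty)$ and
\begin{equation}\label{eq:op}
\cV[\hat b,\hat c](t):=\sum_{i=1}^mP_{T_i-t}\,g+\int_t^{T_m}P_{v-t}\big(h(v)\one_{\hat\cD_v}\big)\,dv+\sum_{\substack{m<k\le n\\ T_k\ge t}}P_{T_k-t}J_k .
\end{equation}
The data $G$, $h$ and $J_k$ depend only on contracts with fewer than $n$ rights.

\begin{theorem}\label{thm:eep}
Let $1\le m\le n$. Then
\begin{equation}\label{eq:eep}
V(t,x)=\cV[b,c](t,x),\qquad t\le T_m,\ x>0 .
\end{equation}
If $t$ is not a deadline, then $V(t,\cdot)$ is continuously differentiable, and $V_x=G_x$ at the finite boundary points. For $m\ge2$ the pair $(b,c)$ solves
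\begin{equation}\label{eq:sys}
G(t,\hat b(t))=\cV[\hat b,\hat c](t,\hat b(t)),\qquad G(t,\hat c(t))=\cV[\hat b,\hat c](t,\hat c(t)).
\end{equation}
Conversely, let $0<\hat b\le K\le\hat c<\infty$ be continuous and solve \eqref{eq:sys} in the interior of every strip. Then $(\hat b,\hat c)=(b,c)$ there. For $m=1$ the same holds with $\hat c\equiv\infty$ and the first equation alone.
\end{theorem}

No monotonicity and no terminal conditions are required of $\hat b$ and $\hat c$. The values of $b$ and $c$ at the deadlines are recovered from Theorem \ref{thm:reg}(ii).

\begin{proof}
\emph{Step 1 (existence).} At time $T_m$ all remaining exercise dates are forced, so $V(T_m)=\sum_{i=0}^{m-1}P_{i\delta}g$. Adding \eqref{eq:dec} over the strips and the jumps $J_k$ over the deadlines gives \eqref{eq:eep}. Evaluating it at the boundaries gives \eqref{eq:sys}.

We have $|x\partial_xP_s\varphi|\le Cs^{-1/2}\sup|\varphi|$, so \eqref{eq:eep} may be differentiated in $x$ when $t$ is not a deadline. As $U(t)\ge0$ vanishes at the boundary points, which differ from $K$, we get $U_x=0$ there.

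\emph{Step 2 (uniqueness).} We work backwards through the strips. Suppose that $(\hat b,\hat c)=(b,c)$ in the interior of all strips later than $I_k$, and put $d:=T_k$. On $I_k$ the function $\hat V:=\cV[\hat b,\hat c]$ is
\begin{equation}\label{eq:hatV}
\hat V(t)=P_{d-t}V(d)+\int_t^dP_{v-t}\big(h(v)\one_{\hat\cD_v}\big)\,dv .
\end{equation}
It is bounded and continuous, and
\begin{equation}\label{eq:hatM}
e^{-rv}\hat V(v,X_v)+\int_t^ve^{-rs}h(s,X_s)\one_{\hat\cD_s}(X_s)\,ds
\end{equation}
is a martingale. Below, $t$ is interior to $I_k$.

\emph{Step 2.1.} We show that $\hat V=G$ on $\hat\cD$. Let $x<\hat b(t)$, and let $\zeta$ be the first time at which $X_v=\hat b(v)$, or $d$ if this does not happen before $d$. By \eqref{eq:Gmart} and \eqref{eq:hatM}, $e^{-rv}(\hat V-G)(v,X_v)$ is a martingale up to $\zeta$. On $\{\zeta<d\}$ its final value is zero by \eqref{eq:sys}.

On $\{\zeta=d\}$, choose $v_i\uparrow d$ with $\hat b(v_i)\to z$. Then $X_d\le z\le K$. By \eqref{eq:sys} and continuity, $U(d,z)=0$. Since $U(d,x)/x$ is nondecreasing on $(0,K]$, also $U(d,X_d)=0$. So the final value is again zero, and $\hat V(t,x)=G(t,x)$. For $x>\hat c(t)$ the argument is the same, with $K\le z\le X_d$ and Proposition \ref{prop:right}.

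\emph{Step 2.2.} We show that $\hat V\le V$. Let $\zeta$ be the entry time in $\hat\cD$, capped at $d$. At $(\zeta,X_\zeta)$ the function $\hat V$ equals $G$ or $V$, so it is at most $V$. By \eqref{eq:hatM} and (S1),
\[
\hat V(t,x)=\EE_{t,x}\,e^{-r(\zeta-t)}\hat V(\zeta,X_\zeta)\le V(t,x).
\]

\emph{Step 2.3.} Suppose that $\hat b(t)<b(t)$, and let $x:=\hat b(t)$. Then $V(t,x)=\hat V(t,x)=G(t,x)$. Let $\zeta$ be the first time at which $X_v\ge b(v)$, capped at $d$. From \eqref{eq:dec} and \eqref{eq:hatM},
\[
0=\EE_{t,x}\Big[e^{-r(\zeta-t)}(V-\hat V)(\zeta,X_\zeta)+\int_t^\zeta e^{-r(v-t)}h(v,X_v)\one_{\{X_v>\hat b(v)\}}\,dv\Big].
\]
The first term is nonnegative by Step 2.2. The second has positive expectation, because $h\ge rK$ below the strike and $\hat b$ and $b$ are continuous. This is a contradiction, so $\hat b\ge b$. If $m\ge2$, the same argument with Lemma \ref{lem:h}(c) gives $\hat c\le c$.

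\emph{Step 2.4.} We now have $\cD_v\subset\hat\cD_v$. By \eqref{eq:dec}, \eqref{eq:hatV} and Step 2.2,
\[
0\ge\hat V(t)-V(t)=\int_t^dP_{v-t}\big(h(v)\one_{\hat\cD_v\setminus\cD_v}\big)\,dv .
\]
The function $h$ is positive below $K$, and everywhere if $m\ge2$. So $\hat\cD\setminus\cD$ is Lebesgue null in the strip, and continuity gives $\hat b=b$ and $\hat c=c$.
\end{proof}

\begin{remark}
Unwinding the recursion \eqref{eq:h}, the integral term of \eqref{eq:eep} becomes
\[
rK\sum_{j=0}^{n-1}\int_t^{T_m}e^{-r(v+j\delta-t)}\,\PP_{t,x}\Big(X_{v+i\delta}\in\cD^{\,n-i,(m-i)\vee1}_{v+i\delta}\text{ for }0\le i\le j,\ X_{v+j\delta}<K\Big)\,dv .
\]
The $j$-th term is the interest earned on the strike at the end of a run of $j+1$ back-to-back exercises. For $m=n$ there are no terms $J_k$, and \eqref{eq:eep} is the formula of \cite{DK}. Each optional right adds one deadline premium.
\end{remark}

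\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:red}]
In this proof we define $V$ recursively as the envelope of $G=g+P_\delta V^-(\cdot+\delta)$, and then identify it with \eqref{eq:V}. By induction and (S1), $V^-$ is superharmonic and extends continuously to the closure of each of its strips. Hence $G\in\cG$, with the stated dividing times.

Let $0\le m\le n$, write $V$ for $V^{n,m\vee1}$, and let $\zeta\ge t$ be a stopping time, with $\zeta\le T_m$ if $m\ge1$. We claim that, among sequences that satisfy \eqref{eq:adm} and $\tau_1\ge\zeta$, the largest expected payoff is
\[
\EE_{t,x}\big[e^{-r(\zeta-t)}V(\zeta,X_\zeta)\one_{\{\zeta\le T\}}\big],
\]
and that it is attained by the rule in the lemma started at $\zeta$. This is trivial for $n=0$.

For $n\ge1$, note that $\tau_1\le T_m$ if $m\ge1$. We apply the claim for $(n-1,(m-1)^+)$ to $(\tau_2,\dots,\tau_n)$ and the stopping time $\tau_1+\delta$. With the strong Markov property, this bounds the expected payoff by
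\[
\EE_{t,x}\big[e^{-r(\tau_1-t)}G(\tau_1,X_{\tau_1})\one_{\{\tau_1\le T\}}\big].
\]
By (S1), this is at most the quantity in the claim. Let $\tau_1$ be the first entry time in $\cD$ after $\zeta$, which is at most $T_{m\vee1}$ on $\{\zeta\le T\}$, and choose the later times in the same way. Then both bounds are equalities, by (S2) and the induction hypothesis. Taking $\zeta=t$ completes the proof.
\end{proof}

\begin{proof}[Proof of the claim about $U$ in Lemma \ref{lem:h}(a)]
We show by induction on $n$ that $V$ is Lipschitz in $t\in J$, uniformly in $x$. Choose $\eta>0$ such that $J':=J+[0,2\eta]$ is still interior to the strip. By the induction hypothesis, $G$ is Lipschitz in $t\in J'$ with some constant $C$, uniformly in $x$.

Let $\eps>0$ and $t-\eps,\,t\in J$. Put $Y(v):=V(v-\eps)-V(v)$. A longer time to maturity allows more strategies, so $Y\ge0$. Let $\tau$ be the first $v\ge t$ with $(v-\eps,X_v)\in\cD$. If $\tau\in J'$, then
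\[
Y(\tau,X_\tau)\le G(\tau-\eps,X_\tau)-G(\tau,X_\tau)\le C\eps .
\]
By (S1) and (S2), for $u\in[t+\eta,t+2\eta]$,
\[
Y(t,x)\le\EE_{t,x}\,e^{-r(\tau\wedge u-t)}Y(\tau\wedge u,X_{\tau\wedge u})\le C\eps+P_{u-t}Y(u)(x).
\]
For these $u$, the densities of $\log(X_u/x)$ are dominated by a single integrable function that does not depend on $t$ or $x$. Since $0\le V\le nK$, we also have
\[
\int_{t+\eta}^{t+2\eta}Y(u,z)\,du\le nK\eps\qquad\text{for every }z>0 .
\]
Averaging over $u$ gives $Y(t,x)\le C'\eps$, with $C'$ independent of $t\in J$ and $x$. The same kind of bound then holds for $U=V-G$.
\end{proof}

\end{document}
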